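# CORE: Coherent Repair of Masked Predictors without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked predictor gives the distribution of each of $n$ tokens conditional on the others. Learned predictors are usually incoherent, meaning that no joint distribution has these conditionals. We show that every masked predictor can be converted into an energy function that is evaluated with polynomially many queries to the predictor. For binary tokens, the conversion multiplies the pseudo-likelihood excess risk by $O((n/\log n)^3)$, up to any prescribed inverse-polynomial additive term. The guarantee holds for all data distributions at once, and needs neither samples nor a mixing assumption. We call the construction **CO**herent **RE**pair (**CORE**). We prove that its factor is optimal: for budgets $Q$ between a large polynomial and $\exp(cn/\log n)$, the best possible factor is $\Theta(n^3/(\log n\,\log^2Q))$. For any-order models, which condition on arbitrary subsets of tokens, we show that exact coherence requires exponentially many queries, even when the input has exponentially small error.

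## 1 Introduction

A masked predictor assigns to each position of a string a distribution for the token at that position, given the other tokens. Dependency networks (Heckerman et al., 2000) and masked language models (Devlin et al., 2019) are examples. They are easy to fit because each conditional is an ordinary supervised learning problem. The fitted conditionals, however, are rarely *coherent*, that is, equal to the conditionals of one joint distribution. The odds between two strings then depend on the order in which their tokens are changed, and there is no density to use for ranking or for Metropolis–Hastings sampling. One would like a coherent model that predicts nearly as well and can still be evaluated.

Three approaches have been studied. The first runs the Gibbs sampler with the incoherent conditionals and takes its stationary law (Heckerman et al., 2000; Muré, 2019). This law is accessible when the chain mixes, and perturbation bounds for it depend on the conditioning of the chain.

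The second approach writes down an energy. Brook's (1964) formula is exact for positive coherent conditionals. Lowd (2012) averages it over orders and reference points when the conditionals are incoherent. Goyal et al. (2022) use sums of logits or log-probabilities, and Torroba Hennigen and Kim (2023) compare several constructions on language models. For incoherent inputs, the evidence for these methods is empirical.

The third approach solves for a nearly compatible probability table (Arnold and Gokhale, 1998). A table over strings is exponentially large. Recently, Majid et al. (2025) studied conditions under which learned conditionals are consistent, and Wu et al. (2026) studied finite-query coherent projection of black-box predictions. The statistical theory of masked prediction (Koehler et al., 2023; Li et al., 2024) controls joint distributions through functional inequalities, which are again mixing assumptions.

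To our knowledge, these works leave the following question open. *If the conditionals of an arbitrary distribution have been learned accurately on average, can one efficiently obtain a coherent model that is also accurate?* We formulate the question in terms of queries to the predictor. The answer is positive, and for binary tokens we determine the loss in accuracy up to a constant factor. Table 1 gives a comparison.

| Construction | Cost | Accuracy guarantee |
|---|---|---|
| Stationary law of the Gibbs sampler | Depends on mixing | Depends on the chain |
| Brook's formula and its averages | Polynomial | Exact for coherent input |
| Sums of logits or log-probabilities | Polynomial | Empirical |
| Dominating distribution (Proposition 1) | Exponential | Factor $1$ |
| CORE | Polynomial | Factor $O((n/\log n)^3)$, optimal |

*Table 1. Coherent models obtained from a masked predictor on $n$ binary tokens.*

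**Contributions.**

- We construct a repair with polynomial cost whose risk is at most a polynomial multiple of the predictor's risk, plus an arbitrarily small inverse-polynomial term. The data distribution is unrestricted. Consequently, efficient learning of conditionals implies efficient learning of coherent conditionals.
- We prove a matching lower bound, including the logarithmic factors. It also applies to repairs that receive exponentially many samples.
- We show that no efficient black-box repair makes an any-order model exactly coherent while preserving its accuracy.

Section 2 defines the problem, Section 3 constructs the repair, and Section 4 gives the lower bounds. The proofs are in the appendix.

**Notations.** The alphabet $\mathcal A$ has $V\ge2$ symbols, $n\ge3$, and $\mathcal X=\mathcal A^n$. The string $x$ with position $i$ deleted is $x_{-i}$. We write $y\sim_i x$ if $y_{-i}=x_{-i}$, which includes $y=x$. Logarithms are natural unless a base is shown, and $t_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants.

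## 2 Coherent Repair of a Masked Predictor

A masked predictor $q$ specifies a distribution $q_i(\cdot\mid x_{-i})$ on $\mathcal A$ for every *context* $(i,x_{-i})$. We abbreviate $q_i(x)=q_i(x_i\mid x_{-i})$. The pseudo-likelihood loss (Besag, 1975) is
$$\mathcal L_q(x)=-\frac1n\sum_{i=1}^n\log q_i(x).$$
We identify a distribution $P$ with the predictor formed by its conditionals $P_i$. The excess risk of $q$ under $P$ is
$$
R_P(q)=\mathbb E_P[\mathcal L_q-\mathcal L_P]
=\frac1n\sum_{i=1}^n\mathbb E_{x\sim P}\,
\mathrm{KL}\big(P_i(\cdot\mid x_{-i})\,\|\,q_i(\cdot\mid x_{-i})\big).
\tag{1}
$$
An *energy* is a function $U:\mathcal X\to\mathbb R$. We write $R_P(U)$ for the excess risk of the distribution proportional to $e^U$. Without further assumptions one cannot ask for this joint distribution to be close to $P$, since conditionals do not determine the relative masses of separated modes.

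**Definition 1 (Repair).** A *repair with budget $Q$* receives a random seed, a point $x$, and oracle access to $q$. It queries at most $Q$ contexts and returns a real number $U(x)$. All evaluations use the same seed and share no other state. The repair has *factor $\alpha$* and *slack $\delta$* if, for every $q$ and $P$,
$$R_P(U)\le\alpha R_P(q)+\delta$$
with probability at least $3/4$ over the seed.

This is the access model of local reconstruction (Saks and Seshadhri, 2010). The output is exactly coherent for every seed, and each of its conditionals costs $V$ evaluations of $U$. Conversely, a procedure that returns positive coherent conditionals $r_i$ yields an energy with $n$ calls, through Brook's formula with a reference string $o$:
$$
U(x)=\sum_{i=1}^n\log
\frac{r_i(x_i\mid x_{<i},o_{>i})}{r_i(o_i\mid x_{<i},o_{>i})}.
\tag{2}
$$
Our lower bound therefore covers such procedures too.

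With an unlimited budget, coherence costs nothing.

**Proposition 1 (Lossless repair).** Let $q$ be positive and let $p$ minimize $P\mapsto R_P(q)$ over all distributions. Then $p$ is positive and
$$\mathcal L_p(x)=\mathcal L_q(x)-R_p(q)\qquad\text{for every }x\in\mathcal X.$$

We include Proposition 1 as a benchmark and do not claim it as new. It is a form of de Finetti's principle that incoherent forecasts are dominated (Schervish et al., 2009). The proof uses the least favorable distribution, as in Grünwald and Dawid (2004). The coherence constraint can be dropped because the best responses to one distribution satisfy it automatically. Chen et al. (2025) use the same device to remove the constraint that covariance and precision estimates be mutually inverse.

**Difficulty of efficient repair.** The minimization in Proposition 1 has $V^n$ variables. Formula (2) is cheap, but it evaluates the predictor on hybrids of $x$ and $o$. These may have probability zero under $P$, so that (1) says nothing about the answers. Following the Gibbs sampler keeps the queries near the data for a while. However, walks from neighboring strings need not meet, and their estimates have no common reference point.

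## 3 Construction and Guarantee of the Repair

We first compute a positive function that satisfies a linear inequality at every point. We then convert that inequality into a risk bound. In Sections 3.1 and 3.2, $q$ is positive and $\theta\in(0,1/2]$ is fixed.

### 3.1 A Tilted Gibbs Walk

Start from $X_0=x$. At step $t$, choose a uniform position $i_t$ and resample it from $q$. Define
$$W_0=1,\qquad W_t=\prod_{s=1}^t\frac{q_{i_s}(X_{s-1})}{q_{i_s}(X_s)}.$$
If $q$ came from a joint distribution $p$, then $W_t$ would equal $p(x)/p(X_t)$. In general $W_t$ depends on the whole path. Its moments are governed by the operator
$$
(T\psi)(x)=\frac1n\sum_{i=1}^n q_i(x)^\theta N_i(x),
\qquad
N_i(x)=\sum_{y\sim_i x}q_i(y)^{1-\theta}\psi(y).
\tag{3}
$$
This is the tilted operator of Lebowitz and Spohn (1999). Their time-reversal symmetry gives $\mathbb E_xW_t\le|\mathcal X|$ for every $t$, however incoherent $q$ is. A small power of $W_t$ therefore has small variance, and we can estimate
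$$
\psi^\star(x)=\mathbb E_x\sum_{t=0}^{m-1}(1-\eta)^tW_t^\theta,
\qquad m=\big\lceil\eta^{-1}\theta\log|\mathcal X|\big\rceil .
\tag{4}
$$

**Proposition 2 (Computable approximate supersolution).** Let $\eta\in(0,1/10]$. There is a seeded estimate $\widehat\psi\ge1$ of $\psi^\star$, costing $O(|\mathcal X|^{2\theta}\eta^{-5}\log^2|\mathcal X|)$ queries per point, such that with probability at least $3/4$,
$$T\widehat\psi(x)\le(1+4\eta)\widehat\psi(x)\qquad\text{for all }x\in\mathcal X.$$

### 3.2 The Capped Energy

The natural candidate for an energy is $\theta^{-1}\log\psi$. It may be much too large at a string that the walk almost never enters, and that string would then absorb the conditional probability of its neighbors. We cap it as follows:
$$
U(x)=\min\Big\{\theta^{-1}\log\psi(x),\ 
\min_{i}\big[\theta^{-1}\log N_i(x)+\log\big(nq_i(x)\big)\big]\Big\}.
\tag{5}
$$
Put
$$B=\frac n\theta+\frac{9n}{\theta^2\log n}.$$

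**Proposition 3 (Risk of the capped energy).** Suppose that $\psi>0$ and $T\psi\le(1+\varepsilon)\psi$ pointwise. Then the energy (5) satisfies
$$R_P(U)\le(1+2B)R_P(q)+B\varepsilon\qquad\text{for every }P.$$

The proof integrates $T\psi/\psi$ against $P$, as in the variational principle of Donsker and Varadhan (1975). The hypothesis does not involve $P$, so one energy serves all data distributions.

### 3.3 Guarantee and Consequence for Learning

Given $\theta$ and $\delta$, CORE sets $\eta=\delta/(10B)$ and replaces $q$ by $(1-\eta)q+\eta/V$. It then returns (5) with $\psi=\widehat\psi$.

**Theorem 1 (Efficient coherent repair).** For $\theta\in(0,1/2]$ and $\delta\in(0,1]$, CORE has factor $1+2B$, slack $\delta$, and budget
$$O\big(nV\,|\mathcal X|^{2\theta}(B/\delta)^5\log^2|\mathcal X|\big).$$
For each $q$, the risk bound holds for all $P$ on a single event of probability at least $3/4$. With $\theta=\log n/(2\log|\mathcal X|)$, the numbers of queries and arithmetic operations are polynomial in $(n,V,1/\delta)$, and the factor is
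$$O\big(n^3\log^2V/\log^3n\big).$$

The failure probability can be lowered to $\beta$ at the cost of a factor $O(\log(1/\beta))$ in the budget.

**Corollary 1 (Coherent learning).** Suppose that, for a class of distributions, a learner finds a predictor with $R_P(q)\le\varepsilon$ with high probability. Suppose also that its training and evaluation times are polynomial in $(n,V,1/\varepsilon)$. Then the class has a learner with the same properties whose output is an energy.

## 4 Optimality of the Repair

In this section $\mathcal A=\{0,1\}$ and $n$ is sufficiently large.

### 4.1 The Optimal Factor

**Theorem 2 (Lower bound).** Let $Q\ge2$, and let $2\le\lambda\le n/20$ be an integer with $\log\lambda\cdot\log Q\le cn$. Every repair with budget $Q$ and slack $n^{-7}$ has factor
$$\alpha\ge\frac{c\,\lambda n^2}{\log\lambda\,\log^2Q}.$$
This remains true if the seed is supplemented with $2^{n/4}$ independent samples from $P$.

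Taking $\lambda=2$ shows that a constant factor requires $2^{\Omega(n)}$ queries. Taking $\lambda$ of order $n$ matches Theorem 1.

**Corollary 2 (Price of coherence).** For $n^C\le Q\le\exp(cn/\log n)$, the best factor attainable with budget $Q$ and slack $n^{-7}$ is
$$\Theta\Big(\frac{n^3}{\log n\,\log^2Q}\Big).$$
For every sufficiently large polynomial budget, it is $\Theta((n/\log n)^3)$.

The hard instance contains strings that look alike to the repair, although their log-probabilities differ by order $n$. They are connected by a hidden route through bottlenecks. The predictor conceals the route by making a small error at many bottlenecks, at a quadratic cost. A coherent model must make errors that sum to order $n$ along the route. The bottlenecks are built so that a large error is charged in $\lambda$ contexts at once. Hiding a route in the cube is a familiar device in lower bounds for local search (Aldous, 1983).

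### 4.2 Any-Order Models

An any-order model specifies $q_i(\cdot\mid x_S)$ for all $S\subseteq[n]$ and $i\notin S$ (Uria et al., 2014; Hoogeboom et al., 2022). An *any-order repair with budget $Q$* answers each such query using a shared seed and at most $Q$ queries to $q$. For every input model and seed, its answers must be the conditionals of one positive distribution $p$.

**Theorem 3 (No efficient any-order repair).** For every any-order repair with budget $Q\le2^{n/5}$, there are $P$ and $q$ with the following properties.

1. We have $|q_i(1\mid x_S)-P(x_i=1\mid x_S)|\le2^{-n/50}$ whenever $P(x_S)>0$.
2. With probability $1-o(1)$ over the seed,
$$\mathrm{KL}(P\|p)\ge(1-o(1))\,\mathrm{KL}(P\|\mathrm{Uniform})=\Big(\frac{\log2}{20}-o(1)\Big)n.$$

The input is almost exact in every context that can occur. To leading order, the repaired model is no better than the uniform distribution.

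## 5 Concluding Remarks

Single-token conditionals can always be made coherent in polynomial time, and for binary tokens the optimal loss factor is of order $(n/\log n)^3$. Exact coherence across all subsets of tokens has exponential query cost.

These are worst-case statements. The polynomial budget in Theorem 1 is large and has not been optimized, and the hard instances in Theorem 2 have inverse-polynomially small risk. Both lower bounds concern black-box access. We do not know whether access to the weights of the predictor permits a better repair.

# Appendix

## A Side Results

**Lemma 1 (Scalar comparison).** Let $\pi\ge0$, $\varrho>0$, $b\in\mathbb R$, and $\Lambda=\log n$. Define
$$
K=\pi\log\frac\pi\varrho-\pi+\varrho,\qquad
S=\pi(e^{-\theta b}-1)+\varrho(e^{\theta b}-1),
$$
$$
F=n\pi(b-\Lambda)_+-\pi b+\varrho\big(e^{\min(b,\Lambda)}-1\big).
$$
Then $F\le B(S+2K)$.

*Proof.* Put $\phi(t)=e^t-1-t$, $s=\theta b$, and $D=S+2K$. We have
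$$S=\pi\phi(-s)+\varrho\phi(s)-(\pi-\varrho)s.$$
The Fenchel–Young inequality gives $(\pi-\varrho)t\le K+\varrho\phi(t)$ for all $t$. Taking $t=s$ yields $S+K\ge\pi\phi(-s)\ge0$. For $s\ge0$, take also $t=s/2$ and use $\phi(s/2)\le\phi(s)/4$. We obtain
$$
K\le D,\qquad \pi\phi(-s)\le D,\qquad
\varrho\phi(s)\le2D\ \text{ if }s\ge0.
\tag{6}
$$
Since $(\sqrt\pi-\sqrt\varrho)^2\le K$, we also have
$$
(\pi-\varrho)_+\le2\sqrt{\pi K},\qquad
(\varrho-\pi)_+\le2\sqrt{\varrho K}.
\tag{7}
$$

Suppose $b\le0$. Then $\phi(-s)\ge s^2/2$, so (6) gives $\pi b^2\le2\theta^{-2}D$. By (7),
$$
F=\pi\phi(b)+(\pi-\varrho)(1-e^b)
\le\tfrac12\pi b^2+\pi b^2+K\le(3\theta^{-2}+1)D.
$$

Suppose $b>0$, and put $\beta=\min(b,\Lambda)$. Now (6) gives $\varrho b^2\le4\theta^{-2}D$. The function $\phi(t)/t^2$ increases on $(0,\infty)$, so $\phi(\beta)\le n\beta^2/\Lambda^2$. By (7),
$$
-\pi b+\varrho(e^\beta-1)
\le\varrho\phi(\beta)+(\varrho-\pi)\beta
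\le\Big[\frac4{\theta^2}\Big(\frac n{\Lambda^2}+1\Big)+1\Big]D.
$$
For $s\ge0$, the inequality $e^{-s}\ge(2-s)/(2+s)$ gives $\phi(-s)\ge s^2/(2+s)$. If $b>\Lambda$, it follows that $b\le(\theta^{-1}+2\theta^{-2}\Lambda^{-1})\phi(-s)$. Hence
$$n\pi(b-\Lambda)_+\le\Big(\frac n\theta+\frac{2n}{\theta^2\Lambda}\Big)D.$$
In both cases the total coefficient of $D$ is at most $B$, because $\Lambda\ge1$ and $n/\Lambda\ge2$. ∎

For $w,w',\varrho>0$, let
$$
d(w,w';\varrho)=(w+w')\,
\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{w'}{w+w'}\big)\,\Big\|\,
\mathrm{Ber}\big(\tfrac{\varrho}{1+\varrho}\big)\Big).
$$

**Lemma 2 (Risk of one binary context).**

1. We have $d(w,w';\varrho)\le(w'-\varrho w)^2/(\varrho w)$.
2. For $a\in\mathbb R$ and $0\le f\le w$,
$$
d\big(w,w';e^aw'/w\big)\ge fa-f\min\Big\{1+\log\Big(1+\frac f{w'}\Big),\ \frac fw+\frac f{w'}\Big\}.
$$

*Proof.* The bound $\mathrm{KL}\le\chi^2$ gives $d\le(w'-\varrho w)^2/(\varrho(w+w'))$, which proves the first claim.

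The left side of the second claim equals
$$(w+w')\log\frac{w+w'e^a}{w+w'}-w'a.$$
By Jensen's inequality with weights proportional to $w-f$ and $w'+f$, this is at least
$$fa-(w-f)\log(1-f/w)-(w'+f)\log(1+f/w').$$
For the first bound, drop the nonnegative middle term and use $w'\log(1+f/w')\le f$. For the second, apply $\log(1+t)\le t$ to both logarithms. ∎

The last lemma is the usual distance bound for a product code.

**Lemma 3 (Subcube sums).** A nonzero function $\Delta:\{0,1\}^n\to\mathbb R$ has a nonzero sum on at least $2^n$ of the $3^n$ subcubes.

*Proof.* At least two of the functions $\Delta(\cdot,0)$, $\Delta(\cdot,1)$, and $\Delta(\cdot,0)+\Delta(\cdot,1)$ are nonzero. The claim follows by induction on the dimension. ∎

## B Proofs

### B.1 Proof of Proposition 1

The function
$$J(P)=R_P(q)=\frac1n\sum_i\sum_xP(x)\log\frac{P(x)}{P(x_{-i})q_i(x)}$$
is continuous on the simplex, so it has a minimizer $p$. The same formula defines a function on the nonnegative orthant that is homogeneous of degree one.

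Suppose $p$ is not positive. Then some $y$ with $p(y)=0$ has $p(y_{-i})>0$ for exactly $j\ge1$ indices $i$. As $t\downarrow0$,
$$J\Big(\frac{p+t\mathbf 1_y}{1+t}\Big)=J(p)+\frac jn\,t\log t+O(t),$$
which contradicts minimality. Thus $p$ is positive.

The partial derivative of $J$ at $p$ in coordinate $x$ is $\mathcal L_q(x)-\mathcal L_p(x)$. At an interior minimizer it is constant in $x$. Averaging under $p$ shows that the constant is $R_p(q)$. ∎

### B.2 Proof of Proposition 2

The transition matrix of the walk is $G(x,y)=n^{-1}\sum_{i:\,y\sim_i x}q_i(y)$. By the Markov property, $\mathbb E_xW_t^\theta=(T^t\mathbf 1)(x)$. This identity also holds with exponent $1$, in which case the operator (3) is $G^\top$. Therefore
$$\mathbb E_xW_t=\sum_yG^t(y,x)\le|\mathcal X|.$$
Since $2\theta\le1$, Jensen's inequality gives
$$
\mathbb E_xW_t^\theta\le|\mathcal X|^\theta,\qquad
\mathbb E_xW_t^{2\theta}\le|\mathcal X|^{2\theta}.
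\tag{8}
$$
By (4), (8), and the choice of $m$,
$$
(1-\eta)T\psi^\star=\psi^\star-\mathbf 1+(1-\eta)^mT^m\mathbf 1\le\psi^\star.
\tag{9}
$$

Let $Y=\sum_{t<m}(1-\eta)^tW_t^\theta$. One draw of $Y$ uses at most $m$ queries, and $Y\ge1$. Minkowski's inequality and (8) give $\mathbb E_xY^2\le\eta^{-2}|\mathcal X|^{2\theta}$. By Chebyshev's inequality, the mean of $\lceil4\eta^{-4}|\mathcal X|^{2\theta}\rceil$ independent draws is within $\eta$ of $\psi^\star(x)$ with probability at least $3/4$.

Let $\widehat\psi(x)$ be a median of $\lceil8\log(4|\mathcal X|)\rceil$ independent means of this kind. The seed consists of the random numbers that drive these walks, and it is reused for every $x$. By Hoeffding's inequality and a union bound, $|\widehat\psi-\psi^\star|\le\eta\le\eta\psi^\star$ everywhere with probability at least $3/4$. On this event, (9) and the nonnegativity of the entries of $T$ give
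$$T\widehat\psi\le\frac{1+\eta}{(1-\eta)^2}\widehat\psi\le(1+4\eta)\widehat\psi.$$
Multiplying the number of walks by $m$ gives the stated cost. ∎

### B.3 Proof of Proposition 3

The quantity $N_i(x)$ depends on $x$ only through $x_{-i}$. Define
$$b_i(x)=\frac1\theta\log\frac{\psi(x)}{q_i(x)^\theta N_i(x)}.$$
By (3) and the hypothesis,
$$
\sum_{y\sim_i x}q_i(y)e^{\theta b_i(y)}=1,
\qquad
\frac1n\sum_ie^{-\theta b_i(x)}=\frac{T\psi(x)}{\psi(x)}\le1+\varepsilon.
\tag{10}
$$
With $\Lambda=\log n$, definition (5) reads, for each $i$,
$$U(x)=\theta^{-1}\log N_i(x)+\log q_i(x)+b_i(x)-\max_j\,(b_j(x)-\Lambda)_+.$$
Let $r_i(x)=e^{U(x)}/\sum_{y\sim_i x}e^{U(y)}$. In the numerator, bound the maximum above by the sum over $j$. In the denominator, bound it below by its $i$th term. Using $\log t\le t-1$, we get
$$
\log\frac{q_i(x)}{r_i(x)}
\le\sum_j(b_j(x)-\Lambda)_+-b_i(x)
+\sum_{y\sim_i x}q_i(y)\big(e^{\min(b_i(y),\Lambda)}-1\big).
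\tag{11}
$$

Draw $i$ uniformly and, independently, $x\sim P$. For $y\sim_i x$, let $F_y,S_y,K_y$ be the quantities of Lemma 1 at $(\pi,\varrho,b)=(P_i(y),q_i(y),b_i(y))$. Equations (11), (10), and (1) give, respectively,
$$
R_P(U)-R_P(q)\le\mathbb E\sum_{y\sim_i x}F_y,\qquad
\mathbb E\sum_{y\sim_i x}S_y\le\varepsilon,\qquad
\mathbb E\sum_{y\sim_i x}K_y=R_P(q).
$$
Lemma 1 now yields $R_P(U)-R_P(q)\le B(\varepsilon+2R_P(q))$. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

The smoothed predictor is positive. Its risk is at most $R_P(q)-\log(1-\eta)\le R_P(q)+2\eta$. On the event of Proposition 2, Proposition 3 gives, for every $P$,
$$R_P(U)\le(1+2B)(R_P(q)+2\eta)+4B\eta\le(1+2B)R_P(q)+\delta.$$
One value of $U$ requires at most $nV$ values of $\widehat\psi$ and $n$ further queries, which gives the budget. For $\theta=\log n/(2\log|\mathcal X|)$, we have $|\mathcal X|^{2\theta}=n$ and $B=O(n^3\log^2V/\log^3n)$. Using $\lceil8\log(|\mathcal X|/\beta)\rceil$ means in Section B.2 lowers the failure probability to $\beta$.

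For Corollary 1, run the learner to accuracy $\varepsilon/(2+4B)$ and apply CORE with $\delta=\varepsilon/2$. ∎

### B.5 Proof of Theorem 2

Choose an odd integer $h\in[n/9,n/8]$, and set
$$
k=\lceil\log_2(64Q)\rceil,\qquad
\ell=\Big\lfloor\frac{h}{100k\log\lambda}\Big\rfloor,\qquad M=n^3.
$$
If $c$ is small enough, then $\ell\ge1$. Steps 1–6 treat repairs without samples and need only $\lambda\le n/8$.

**Step 1. A family of directed forests.** Take a complete binary tree of depth $k$, with leaves labeled by $\{0,1\}^k$. Subdivide each edge into a *segment* of $\ell$ edges. A *gadget* consists of two such trees. The in-tree is directed toward its root, the out-tree is directed away from its root, and a *probe edge* goes from the in-root to the out-root. Let $\Gamma_0$ be the disjoint union of gadgets indexed by $a\in\{0,1\}\times\{0,1\}^h$.

For each $z\in\{0,1\}^k$, reserve new vertices forming a complete binary tree of depth $h$, directed away from its root. We call it *bridge $z$*. An instance is specified by $z$ and a gadget index $a^*=(\sigma,s^*)$. We call $a^*$ the *top* gadget, and we call the gadgets $(1-\sigma,s)$ the *bottom* gadgets. The forest $\Gamma$ of the instance is obtained from $\Gamma_0$ by adding:

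- bridge $z$;
- an edge from out-leaf $z$ of the top gadget to the root of the bridge;
- for each $s\in\{0,1\}^h$, an edge from leaf $s$ of the bridge to in-leaf $z$ of gadget $(1-\sigma,s)$.

All degrees are at most three. Color each gadget properly with colors $0$ and $1$, giving its out-leaves color $0$. Its in-leaves then have color $1$. Give bridge vertices at depth $t$ the color $(t+1)\bmod2$. Since $h$ is odd, this coloring is proper in every instance. The total number of vertices, including all bridges, is at most $2^{h+k+4}\ell\le2^{n/4}$.

**Step 2. Embedding in the cube.** Split the coordinates into two registers of length $n_0=\lfloor3n/8\rfloor$ and a third register of length at least $2\lambda$. Choose disjoint sets $I_0,I_1$ of $\lambda$ coordinates in the third register, and let $e_j$ denote its unit vectors. Give each vertex $u$ a distinct word $c_u\in\{0,1\}^{n_0}$ of Hamming weight $\nu=2\lfloor n_0/4\rfloor$, and fix a shortest path $\gamma_u$ from $0$ to $c_u$. These choices do not depend on the instance. Since all words have the same weight, $\gamma_u$ contains no $c_v$ with $v\ne u$.

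The *room* of a vertex $u$ of color $0$ consists of the hub $(c_u,0,0)$ and the points
$$(c_u,y,e_j),\qquad y\in\gamma_v,\quad v\text{ adjacent to }u.$$
Here $j$ ranges over $I_0$ if the edge is directed from $v$ to $u$. Otherwise $j$ is the first element of $I_0$. For color $1$, exchange the first two registers and use $I_1$. The *door* of an edge with endpoints $u$ of color $0$ and $v$ of color $1$ is $(c_u,c_v,0)$. Let $x_a$ be the door of the probe edge of gadget $a$.

We check the adjacencies among these points. Hubs and doors are distinct and have even weight, so no two are adjacent. Points with different unit vectors in the third register are not adjacent. Points of different rooms with the same unit vector carry different words in the same register, so they are not adjacent either. Finally, a hub or door is adjacent to a point with a unit vector only if their first two registers agree. It follows that:

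- distinct rooms are disjoint and nonadjacent;
- among rooms and doors, the door of $u\to v$ has exactly one neighbor in the room of $u$, exactly $\lambda$ in the room of $v$, and no others.

Each room is connected through its hub. It has at most $1+3\lambda(\nu+1)$ points and diameter at most $2\nu+2\le n-2$.

**Step 3. The distribution and the predictor.** The *spine* of the top gadget is the path from its in-root to out-leaf $z$. The spine of a bottom gadget is the path from in-leaf $z$ to its out-root. Define
$$
\mu(u)=
\begin{cases}
4^{-\operatorname{dist}(u,\text{spine})/\ell}&\text{in the top gadget},\\
2^{-t}&\text{at depth }t\text{ of the bridge},\\
2^{-h}\,4^{-\operatorname{dist}(u,\text{spine})/\ell}&\text{in a bottom gadget},\\
0&\text{in the other gadgets}.
\end{cases}
$$
Give every point in the room of $u$ the weight $w=\mu(u)$. The door of a gadget edge $u\to v$ is called *narrow* and has weight $\mu(v)/M$. The door of an added edge $u\to v$ has weight $\mu(v)$. All remaining points have weight zero. Let $P=w/Z$, where $Z=\sum_xw(x)$.

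Each spine has $k+2$ side branches. Generation $j\ge0$ of a side branch has at most $2^j$ segments, on which $\mu$ is at most $4^{-j}$ times its value on the spine. The spine values of all gadgets sum to $2$. Hence
$$
\sum_{\text{gadget edges }u\to v\text{ off the spines}}
\max\{\mu(u),\mu(v)\}\le4\ell(k+2).
\tag{12}
$$
Thus $\sum_u\mu(u)\le h+1+2(k\ell+2)+4\ell(k+2)\le n$. Each bridge room has at least $\lambda\nu$ points, and so
$$c\lambda n^2\le Z\le\lambda n^2.\tag{13}$$

A context is an edge of the cube, and a predictor gives odds between its endpoints. Define $q$ as follows.

- If exactly one endpoint belongs to a room or is a door, it gets probability one.
- Between a narrow door and a room, the odds are $1:M$.
- Between any other door and a room, the odds are those of $w$.
- In all remaining contexts, the odds are $1:1$.

Applied to $\Gamma_0$, the same embedding and rules define a predictor $q^0$ that does not depend on the instance.

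Write $\mathcal R=nZR_P$. By (1), $\mathcal R$ is a sum of nonnegative terms, one for each cube edge. An edge with two positive weights contributes a term of the form $d$. Among contexts of positive probability, $q$ is wrong only on the single edge entering the door of a gadget edge $u\to v$ off the spines. There $|\mu(v)/\mu(u)-1|\le4^{1/\ell}-1\le3/\ell$. By the first part of Lemma 2, this term is at most $9\mu(u)/(M\ell^2)$. Now (12) gives
$$\mathcal R(q)\le\frac{36(k+2)}{M\ell}.\tag{14}$$

**Step 4. The repair cannot order the probe doors.** Fix the seed and draw $(z,a^*)$ uniformly. Let $U$ and $U^0$ be the energies produced from $q$ and $q^0$. Put
$$H=\{s:U(x_{(1-\sigma,s)})\ge U(x_{a^*})\},\qquad \kappa=2^{-h}|H|.$$

A query *mentions* $u$ if $c_u$ fills one of the first two registers of either endpoint. It mentions at most four vertices. The predictors $q$ and $q^0$ agree on the query unless it mentions a gadget leaf labeled $z$ or a vertex of bridge $z$. Indeed, all other rooms are unchanged, and every added door contains the word of a bridge vertex.

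Consider the run at $x_a$ with oracle $q^0$. For all but $4Q$ values of $z$, every answer in this run agrees with $q$, whatever $a^*$ is. For those values, $U(x_a)=U^0(x_a)$.

Draw $s$ uniformly and put $a=(1-\sigma,s)$. The pair $(a,a^*)$ is exchangeable and independent of $z$. Thus $U^0(x_a)\ge U^0(x_{a^*})$ with probability at least $1/2$, and
$$\mathbb E\kappa\ge\frac12-\frac{8Q}{2^k}\ge\frac38.\tag{15}$$

**Step 5. A wrong order forces a large risk.** For each $s\in H$, send a flow of size $\lambda2^{-h}/M$ from $x_{a^*}$ to $x_{(1-\sigma,s)}$, following the directed path in $\Gamma$. On leaving a door, split the flow equally among its $\lambda$ exits. Inside rooms, use shortest paths, and cancel opposite flows on the same edge. The total flow is $\Phi=\lambda\kappa/M$.

At most $\lambda\mu(u)/M$ flows through the room of $u$. For a bridge vertex at depth $t$, this holds because it has $2^{h-t}$ leaves below it. Consequently, the flow $f$ on a cube edge $x\to y$ satisfies $f\le w(x)$, and:

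- on entering a narrow door, $f/w(y)\le\lambda$;
- on leaving a narrow door, $f/w(y)\le1$;
- on every other edge, both $f/w(x)$ and $f/w(y)$ are at most $\lambda/M$.

Put $g=U-\log w$ on the support of $w$. Apply the second part of Lemma 2 to each edge carrying flow, with $a=g(y)-g(x)$. The terms $fa$ telescope. The source has weight $1/M$, and each sink has weight $2^{-h}/M$ and energy at least that of the source. These terms therefore sum to at least $\Phi h\log2$.

Each route enters narrow doors $2k\ell+1$ times and leaves them $2k\ell+1$ times. On these edges we use the first bound in the minimum. Each route also visits $2k\ell+h+3\le n$ rooms, so it has at most $n^2$ other edges. On these we use the second bound. We obtain
$$
\mathcal R(U)\ge\Phi\Big[h\log2-(2k\ell+1)\big(3+\log(1+\lambda)\big)-\frac{2\lambda n^2}{M}\Big].
$$
For $\lambda\ge2$ we have $3+\log(1+\lambda)\le6\log\lambda$. The middle term is therefore at most $18k\ell\log\lambda\le0.18h$, and the last is at most one. For large $n$,
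$$\mathcal R(U)\ge\frac{\kappa\lambda h}{2M}.\tag{16}$$

**Step 6. Conclusion without samples.** The guarantee of the repair fails with probability at most $1/4$. By (15), there are a seed and an instance for which it holds and $\kappa\ge1/8$. By (13), $nZ\cdot n^{-7}\le1/M$. Combining (14) and (16) gives
$$\frac{\lambda h}{16}\le\frac{36\alpha(k+2)}{\ell}+1.$$
Hence $\alpha\ge c\lambda h\ell/k$. Since $\ell\ge h/(200k\log\lambda)$ and $k=O(\log Q)$, the stated bound follows.

**Step 7. Samples.** Carry out the construction on $\lfloor n/2\rfloor$ coordinates. Use the even-weight words on the remaining coordinates to index at least $2^{n/2-1}$ independent instances. Let $P$ be their equal mixture. Rooms and doors of different instances are nonadjacent, and we define $q$ by the same rules. Then $R_P(q)$ equals the average of $\mathcal R_j(q)/(nZ_j)$ over the instances $j$, while $R_P(U)$ is at least the average of $\mathcal R_j(U)/(nZ_j)$.

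The indices of the samples are independent of the instances, and they cover an $o(1)$ fraction of all indices. Given the seed, the samples, and all other instances, an unsampled instance is still uniform. Step 4 applies to it, so the average of the $\kappa_j$ has expectation at least $3/8-o(1)$. For some outcome on which the guarantee holds, this average is at least $1/9$. By (13), the $Z_j$ are within a constant factor of one another. Averaging (14) and (16) gives the inequality of Step 6 with different absolute constants. ∎

### B.6 Proof of Corollary 2

For the lower bound, take $\lambda=\lfloor n/20\rfloor$ in Theorem 2.

For the upper bound, take $\theta=\log_2Q/(4n)$ and $\delta=n^{-7}$ in Theorem 1. Then $|\mathcal X|^{2\theta}=\sqrt Q$ and $B=O(n^3)$, so the budget is at most $Q$ once $C$ is large enough. The factor is
$$O\Big(\frac{n^2}{\log Q}+\frac{n^3}{\log n\,\log^2Q}\Big).$$
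The second term dominates because $\log n\log Q\le cn$. ∎

### B.7 Proof of Theorem 3

Let the bits $f(y)$, for $y\in\{0,1\}^n$, be independent Bernoulli variables with mean $\rho=2^{-n/20}$. Let $P$ be uniform on $f^{-1}(1)$. Define $q=q^f$ as follows. If a context leaves at most $n/10$ coordinates free and its subcube meets $f^{-1}(1)$, return the exact conditional. Otherwise return $1/2$. Each answer can be computed by reading at most $2^{n/10}$ bits of $f$.

Consider a subcube of dimension at least $n/10-1$. By Chernoff's bound, its number of points in $f^{-1}(1)$ is within a factor $1\pm2^{-n/50}$ of its mean, except with probability $2\exp(-2^{n/100}/6)$. A union bound over the $3^n$ subcubes shows that, with probability $1-o(1)$, the first claim holds and
$$|f^{-1}(1)|=(1+o(1))\,2^{0.95n}.\tag{17}$$

Fix the seed and let $p^f$ be the repaired distribution. By the chain rule, the probability of any subcube under $p^f$ is computed by reading at most $nQ2^{n/10}$ bits of $f$. Let $Y$ be the set of points $y$ such that flipping $f(y)$ changes $p^f$. By Lemma 3, each such flip changes at least $2^n$ subcube probabilities. A probability can change only if its computation reads $f(y)$. Counting pairs gives
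$$
|Y|\le nQ\,2^{n/10}(3/2)^n\le n2^{0.89n}.
\tag{18}
$$

Let $E=f^{-1}(1)\setminus Y$, and let $f^{y\to0}$ denote $f$ with the bit at $y$ set to zero. For $y\in E$ we have $p^f(y)=p^{f^{y\to0}}(y)$. Since $f^{y\to0}$ is independent of $f(y)$,
$$
\mathbb E\,p^f(E)\le\rho\sum_y\mathbb E\,p^{f^{y\to0}}(y)
=\frac{\rho}{1-\rho}\,\mathbb E\,p^f\big(f^{-1}(0)\big)\le\frac\rho{1-\rho}.
$$
By Markov's inequality, $p^f(E)\le n\rho$ with probability $1-o(1)$. By (17) and (18), $P(E)=1-o(1)$. The data-processing inequality for the event $E$ yields
$$
\mathrm{KL}(P\|p^f)\ge P(E)\log\frac1{p^f(E)}-\log2\ge(1-o(1))\log\frac1\rho.
$$
Also, (17) gives $\mathrm{KL}(P\|\mathrm{Uniform})=\log(1/\rho)+o(1)$.

These statements hold with probability $1-o(1)$ jointly over $f$ and the seed. By averaging, some $f$ satisfies the first claim, and satisfies the second with probability $1-o(1)$ over the seed. ∎
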